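\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[inline]{enumitem}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\rA}{r_{\bm A}}
\newcommand{\rB}{r_{\bm B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Balanced Partition Suffices: The Exact Recovery Threshold of Two-Sided Secure Matrix Computation with Reed--Solomon Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
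\maketitle

\begin{abstract}
In two-sided secure matrix multiplication, a user splits private matrices $\bm A$ and $\bm B$ into $\rA$ row blocks and $\rB$ column blocks, and each server multiplies one masked pair. Any $\ell$ servers must learn nothing. The aligned secret sharing scheme of \emph{Kakar, Ebadifar and Sezgin} works at arbitrary distinct non-zero evaluation points, but reaches its best rate only at a very unequal partition. We ask whether its masks force this imbalance. To this end, we study all linear schemes whose two masks are generalized Reed--Solomon codes on the same points, with arbitrary linear encoding of the data. For inner dimension at least $\min\{\rA,\rB\}+\ell$ and large fields, we show that their minimum recovery threshold is exactly
\[
\rA\rB+\min\Big\{d+\ell+c(\ell-1)\;:\;c,d\in\mathbb{Z}^+,\ d\geq \rA+\rB-1,\ cd-\tbinom c2\geq \rA\rB\Big\}.
\]
With at most one more answer, the user can decode by ordinary polynomial interpolation over a field of linear size, and we determine when this extra answer is needed. It follows that, in this class and for a given number of block products, the most balanced partition is optimal. For some parameters our codes also need fewer servers than the best published codes with unrestricted masks, e.g., $54$ instead of $56$ for $\rA=\rB=5$ and $\ell=6$.
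\end{abstract}

\section{Introduction}
\label{sec:intro}

Large matrix products are often delegated to servers that may be slow and that should not see the data. \emph{Chang and Tandon} \cite{CT} posed this problem information-theoretically for $N$ servers of which $\ell$ collude. \emph{Kakar, Ebadifar and Sezgin} \cite{KES} split the two factors into $\rA$ and $\rB$ blocks and gave an aligned secret sharing scheme which decodes from any
\begin{equation}\label{eq:aligned}
(\rA+\ell)(\rB+1)-1
\end{equation}
answers. They found that the partition matters greatly. The rate is best near $\rA=\ell\rB$ and is much lower at $\rA=\rB$. This has a price, because for square matrices and a given server workload it is the equal partition that minimizes the upload per server.

Later work lowered the number of servers mainly by leaving gaps in the answer polynomial. This is the approach of the GASP codes of \emph{D'Oliveira et al.} \cite{GASP,DT}, the DOG codes of \emph{Hofmeister et al.} \cite{CAT}, and the SHIFT and COVER codes of \emph{Byrne et al.} \cite{BDT}. In general, these codes need evaluation points that pass a determinant test for every set of colluding servers and for every set of responding servers. The CAT codes of \cite{CAT} use roots of unity instead. The aligned scheme needs no such care, since its masks are generalized Reed--Solomon (RS) codes on the same points and its answers form an RS codeword. Masks of this kind also appear in $\mathsf{GASP}_{\mathsf{big}}$ \cite{GASP}, which needs at most $2\rA\rB+2\ell-1$ servers. They appear again in the PoleGap code of \emph{Makkonen et al.} \cite{PoleGap}, which needs at most $\frac32\rA\rB+\frac12\rB+3\ell-2$ servers for even $\rB$.

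The known converses are far from these counts in general. \emph{Makkonen and Hollanti} \cite{MH} prove the bound $\rA\rB+\max\{\rA,\rB\}+2\ell-1$ for MDS masks. \emph{D'Oliveira et al.} \cite{FT} prove $\rA\rB+\rA+\rB$ for all linear schemes and settle the case $\ell=1$. The bound $\rA\rB+(\rA\rB\ell^2)^{1/3}$ of \cite{BDT} concerns monomial encodings.

In this paper, we keep the masks of \cite{KES} and ask whether the unequal partition is necessary. We allow any linear encoding of the data and determine the optimal recovery threshold for all $(\rA,\rB,\ell)$, over large fields and for inner dimension at least $\min\{\rA,\rB\}+\ell$. We also determine the smallest possible degree of the answer polynomial. The optimum never gets worse when the partition is made more balanced at fixed $\rA\rB$. For fixed $\ell\geq4$, rate $1-\varepsilon$ requires a threshold of about $(4\ell-2)/\varepsilon^2$ in this class, and an equal partition attains it. In comparison, \eqref{eq:aligned} needs about $4\ell/\varepsilon^2$ at its best partition and $(\ell+1)^2/\varepsilon^2$ at an equal one. The gain comes from encoding both matrices in one common space by polynomials that are not monomials. Our converse does not cover other masks, which can do better when $\ell$ is small relative to $\rA\rB$ (Remark~\ref{rem:scope}). For several larger values of $\ell$, our codes improve on the published server counts regardless of the masks (Remark~\ref{rem:compare}).

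\textbf{Notations:} We write $[b]=\{1,\ldots,b\}$ and $z_+=\max\{z,0\}$. The field $\F$ is finite, with algebraic closure $\Fb$. The space of polynomials in $x$ of degree less than $k$ is $\cP_k$, and $\cP_k=0$ for $k\leq0$. For subspaces $\cU,\cV$ of a commutative algebra, $\cU\cV$ is the span of all products and $\cV^2=\cV\cV$. A property holds for a \emph{general} choice of parameters if it holds on a non-empty Zariski-open set over $\Fb$.

\section{System Model}
\label{sec:model}

The user holds $\bm A\in\F^{m\times n}$ and $\bm B\in\F^{n\times p}$. It splits $\bm A$ into equally sized row blocks $\bm A_1,\ldots,\bm A_{\rA}$ and $\bm B$ into equally sized column blocks $\bm B_1,\ldots,\bm B_{\rB}$, and wants all products $\bm A_j\bm B_{j'}$. By transposition we may take $\rA\geq\rB$. We assume $n\geq\rB+\ell$, which is used only in the converse.

\begin{definition}\label{def:scheme}
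In an \emph{RS-masked scheme}, server $i\in[N]$ receives
\begin{equation}\label{eq:enc}
\tilde{\bm A}_i=\sum_{j=1}^{\rA}f_{j,i}\bm A_j+u_i\sum_{k=1}^{\ell}x_i^{k-1}\bm K_{\bm A_k},\qquad
\tilde{\bm B}_i=\sum_{j=1}^{\rB}g_{j,i}\bm B_j+v_i\sum_{k=1}^{\ell}x_i^{k-1}\bm K_{\bm B_k}
\end{equation}
and returns $\bm Z_i=\tilde{\bm A}_i\tilde{\bm B}_i$. Here the $x_i\in\F$ are distinct, the $u_i,v_i\in\F$ are non-zero, and the $f_{j,i},g_{j,i}\in\F$ are arbitrary. The masks $\bm K_{\bm A_k},\bm K_{\bm B_k}$ are uniform and independent of each other and of the inputs.
\end{definition}

Every such scheme is secure against $\ell$ colluding servers, because their masks are mixed by invertible scaled Vandermonde matrices. A set $\Omega\subseteq[N]$ \emph{decodes} if its answers determine $\bm A\bm B$ for all values of the inputs and masks. The decoder need not be linear. The \emph{recovery threshold} $Q$ is the least number such that every set of $Q$ servers decodes. As for the scheme of \cite{KES}, the \emph{rate} is $\rA\rB/Q$.

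\begin{definition}\label{def:poly}
An \emph{RS-masked polynomial code} is given by $f_j,g_j,u,v\in\F[x]$ with $uv\neq0$. These define $\tilde{\bm A}(x)$ and $\tilde{\bm B}(x)$ as in \eqref{eq:enc}, and we require that $\tilde{\bm A}(x)\tilde{\bm B}(x)$ determines $\bm A\bm B$. The \emph{interpolation threshold} is $1+\deg\tilde{\bm A}+\deg\tilde{\bm B}$, where each degree is maximized over inputs and masks.
\end{definition}

Such a code can be evaluated at \emph{any} distinct points that are not roots of $uv$. The result is an RS-masked scheme whose recovery threshold is at most the interpolation threshold. The scheme of \cite{KES} is a code of this type with interpolation threshold \eqref{eq:aligned}.

We treat both definitions together. For a set $\Omega$ of servers, let $\cR=\F^{\Omega}$ with the entrywise product, and view $x,f_j,g_j,u,v$ as elements of $\cR$. For a polynomial code, let $\cR=\F(x)$. Put
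\[
\cU=\cP_\ell+\spn\{f_j/u\}+\spn\{g_{j}/v\},\qquad \cI=\cP_\ell\,\cU .
\]
After the answers are divided by $uv$, the coefficients of all terms that contain a mask span the \emph{interference space} $\cI$. Decoding is possible if and only if
\begin{equation}\label{eq:dec}
\text{the $\rA\rB$ elements } f_jg_{j'}/(uv) \text{ are linearly independent modulo }\cI .
\end{equation}
For linear decoders this is \cite[Theorem 1]{FT}. Sufficiency follows by projecting modulo $\cI$. If \eqref{eq:dec} fails, there is a linear relation among the $(\rA+\ell)(\rB+\ell)$ coefficient products whose matrix $\bm\Gamma$ has a non-zero $\rA\times\rB$ data part. Since $n\geq\rB+\ell$, we can factor $\bm\Gamma$ with inner dimension $n$. Use the rows of the left factor as first rows of the $\bm A_j,\bm K_{\bm A_k}$, use the columns of the right factor as first columns of the $\bm B_j,\bm K_{\bm B_k}$, and set all other entries to zero. Then all answers vanish although $\bm A\bm B\neq\bm 0$, so no decoder exists.

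\section{Aligned Secret Sharing in a Common Signal Space}
\label{sec:scheme}

We begin with $\rA=\rB=\ell=3$, where \eqref{eq:aligned} equals $23$. Let
\begin{align*}
\tilde{\bm A}(x)&=\bm A_1+\bm A_2(x+x^{10})+\bm A_3x^3+(x^7-x)(\bm K_{\bm A_1}+\bm K_{\bm A_2}x+\bm K_{\bm A_3}x^2),\\
\tilde{\bm B}(x)&=\bm B_1+\bm B_2x^2+\bm B_3x^{10}+(x^7-x)(\bm K_{\bm B_1}+\bm K_{\bm B_2}x+\bm K_{\bm B_3}x^2).
\end{align*}
All coefficient polynomials lie in $\cP_4\oplus x^7\cP_4$. From any $21$ answers the user interpolates the product and writes it as $\bm p_0+x^7\bm p_1+x^{14}\bm p_2$ with $\deg\bm p_i\leq6$. Forming $\bm p_0+x\bm p_1+x^2\bm p_2$ amounts to replacing the factor $x^7$ by $x$ in both encodings. This removes the masks and leaves
\[
\big(\bm A_1+\bm A_2(x+x^4)+\bm A_3x^3\big)\big(\bm B_1+\bm B_2x^2+\bm B_3x^4\big).
\]
The coefficients of $1,x,x^2,x^6,x^7,x^8$ are $\bm A_1\bm B_1$, $\bm A_2\bm B_1$, $\bm A_1\bm B_2$, $\bm A_2\bm B_2$, $\bm A_3\bm B_3$, $\bm A_2\bm B_3$. The other three coefficients then give $\bm A_3\bm B_1$, $\bm A_1\bm B_3$ and $\bm A_3\bm B_2$.

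In general, we call $\phi\cP_k$ a \emph{chain} of length $k$. We take $u=v$ and place both encodings in one space $\cV\supseteq u\cP_\ell$, which is a sum of $c$ chains of total length $d+\ell$. A mask lengthens each chain by $\ell-1$, so the interference occupies at most $d+\ell+c(\ell-1)$ dimensions. The $\binom{c+1}{2}$ products of chains offer up to $cd-\binom c2$ further dimensions for the desired terms. Moreover, modulo the masks, the two data encodings can share at most one dimension. This count suggests the optimization problem
\begin{equation}\label{opt}
\begin{aligned}
\min_{c,d\in\mathbb{Z}^+}\qquad & Q(c,d)\triangleq\rA\rB+d+\ell+c(\ell-1)\\
\text{subject to}\qquad & d\geq\rA+\rB-1,\\
&\delta(c,d)\triangleq cd-\tbinom c2-\rA\rB\geq0 .
\end{aligned}
\end{equation}
We call $\delta$ the \emph{slack} and denote the optimal value by $Q^\star$. The feasible pair $(\rB,\rA+\rB-1)$ gives \eqref{eq:aligned}, and the feasible pair $(1,\rA\rB)$ gives $2\rA\rB+2\ell-1$. The example uses $(2,5)$. We also define
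\[
Q^\circ=\begin{cases}Q^\star+1&\text{if $Q^\star$ is even and every minimizer of \eqref{opt} has slack zero,}\\ Q^\star&\text{otherwise.}\end{cases}
\]

\section{The Optimal Recovery Threshold and Discussion}
\label{sec:main}

\begin{theorem}\label{th:main}
Let $\rA\geq\rB\geq1$, $\ell\geq1$ and $n\geq\rB+\ell$.
\begin{enumerate}[label=(\roman*)]
\item In an RS-masked scheme over any finite field, no set of fewer than $Q^\star$ servers decodes. For every $N\geq Q^\star$ and every sufficiently large finite field, there is an RS-masked scheme with recovery threshold $Q^\star$.
\item Every RS-masked polynomial code has interpolation threshold at least $Q^\circ$. This value is attained over every finite field with $|\F|>2Q^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:conv} shows that every scheme obeys the count of Section~\ref{sec:scheme}. Appendix~\ref{app:ach} shows that general data encodings attain this count, and that the chains can be placed so that the answer polynomial has degree $Q^\circ-1$.
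\end{proof}

\begin{remark}[Straggler-robustness and field size]
Let $N\geq Q^\circ$ and $|\F|>2N$. The codes in (ii) exclude at most $Q^\star/2$ evaluation points, and any $N$ of the others may be used. Any $Q^\circ$ answers then suffice. Since the answers form an RS codeword, $Q^\circ+2e$ answers suffice when up to $e$ are wrong. Thus, with RS masks, this robustness costs at most one answer compared with the best scheme that tolerates no stragglers. The new codes can be found by random sampling and one rank test, with success probability at least $1-4Q^\star/|\F|$.
\end{remark}

\begin{remark}[Comparison with other codes]\label{rem:compare}
Table~\ref{tab} lists our example and the three parameter sets for which \cite{BDT} reports numerical records. The saving can also be a constant fraction of the servers. Let $\rA=\rB=3k$ and $\ell=k^2$ with $k\geq2$. The pair $(3,3\ell+1)$ is feasible, so $Q^\circ\leq16\ell-1$. The count stated for PoleGap is $16.5\ell+O(k)$ for even $k$. By \cite[Theorem 2]{BDT}, COVER with width $a$ uses
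\[
11\ell-1+3k\big(a+\lceil\ell/a\rceil-1\big)\geq17\ell-O(k)
\]
servers. By \cite[Theorem 1]{BDT}, SHIFT with widths $a<b$ uses at least
\[
9\ell+\tfrac{\ell}{a}(a+b-1)+\tfrac{\ell}{b}(3k+a)+3ka-O(k)
\]
servers. This exceeds $17\ell$ unless $a$ and $b$ are of order $k$. In that case, with $z=b/a$, it is at least $(10+z+1/z+6/\sqrt z)\ell-O(k)\geq16.6\ell-O(k)$.
\end{remark}

\begin{table}[h]
\centering
\caption{Number of answers needed. The published counts are from \cite{CAT,BDT}.}
\label{tab}
\begin{tabular}{c|c|c|c|c}
$(\rA,\rB,\ell)$ & Aligned scheme \eqref{eq:aligned} & Published count & $Q^\star$ & $Q^\circ$\\ \hline
$(3,3,3)$ & 23 & 22 (GASP$_r$) & 21 & 21\\
$(5,3,4)$ & 35 & 33 (SHIFT) & 33 & 33\\
$(5,3,6)$ & 43 & 40 (COVER) & 39 & 39\\
$(5,5,6)$ & 65 & 56 (COVER) & 54 & 55
\end{tabular}
\end{table}

\begin{remark}[Why RS masks]
Suppose that $\ell\geq2$ mask polynomials have degrees below the characteristic. Suppose also that their evaluation matrix is invertible at any $\ell$ distinct points of $\Fb$ outside a finite set. Then they span a space $u\cP_\ell$. Indeed, divide by their greatest common divisor $u$, and let $e$ be the largest remaining degree. Choose coprime $h,h'$ in the span over $\Fb$ with $\deg h=e$. The map $h/h'$ is separable, so a general $h-\zeta h'$ has $e$ distinct roots outside the finite set. This forces $e<\ell$. In large characteristic, RS masks are therefore the only ones that pass the usual security test at all such points.
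\end{remark}

\begin{remark}[Scope of the converse]\label{rem:scope}
Theorem~\ref{th:main} is not a bound for all linear schemes. For $\rA=\rB=\ell=2$ we have $Q^\star=11$, while CAT \cite{CAT} uses $10$ servers by giving the two masks different evaluation points. For $\rA=\rB=\ell=r$, SHIFT \cite{BDT} uses about $r^2+3r^{4/3}$ servers, while $Q^\star$ is about $r^2+2r^{3/2}$ by Theorem~\ref{th:part} below. Our converse shows that these gains cannot be had by changing the data encoding alone.
\end{remark}

\section{Solution of the Matrix Partitioning Problems}
\label{sec:part}

The two design problems of \cite{KES} are to maximize the rate for given $N$, and to minimize the recovery threshold for a given rate. We now consider them over all RS-masked schemes, with $n$ large enough for the partitions in question.

\begin{theorem}\label{th:part}
Let $\lambda=\ell-\frac12$.
\begin{enumerate}[label=(\roman*)]
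\item For fixed $\rA\rB$, both $Q^\star$ and $Q^\circ$ are non-decreasing in $\rA+\rB$.
\item We have $Q^\star\geq(\sqrt{\rA\rB}+\sqrt\lambda)^2$. Hence an RS-masked scheme with recovery threshold $Q$ has rate at most $(1-\sqrt{\lambda/Q})^2$.
\item If $\ell\geq4$ and $\rA=\rB=r\geq\sqrt\lambda$, then $Q^\circ\leq(r+\sqrt\lambda)^2+\lambda/\lfloor r/\sqrt\lambda\rfloor+1$.
\item Fix $\ell\geq4$. Over large fields, the maximum rate of an RS-masked scheme with $N$ servers is $1-2\sqrt{\lambda/N}+O(1/N)$. The minimum recovery threshold at rate at least $1-\varepsilon$ is $(4\ell-2)/\varepsilon^2+O(1/\varepsilon)$. Polynomial codes with equal partition attain both expressions.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $Q^\circ$ is the optimal value of \eqref{opt} after we add one to the objective at the pairs with even $Q(c,d)$ and slack zero. For fixed $\rA\rB$, increasing $\rA+\rB$ only shrinks the feasible set. This gives (i).

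The slack constraint reads $d\geq\rA\rB/c+(c-1)/2$. Therefore
\begin{equation}\label{eq:sqrt}
Q(c,d)\geq\Big(1+\frac1c\Big)\rA\rB+(c+1)\lambda=\big(\sqrt{\rA\rB}+\sqrt\lambda\big)^2+\frac{(\sqrt{\rA\rB}-c\sqrt\lambda)^2}{c},
\end{equation}
and (ii) follows from Theorem~\ref{th:main}.

For (iii), take $c=\lfloor r/\sqrt\lambda\rfloor$ and $d=\lceil r^2/c+(c-1)/2\rceil$. With $z=r/c\geq\sqrt{3.5}$ we get $r^2/c+c/2=r(z+\frac1{2z})\geq2r$, so the pair is feasible. The last term of \eqref{eq:sqrt} is below $\lambda/c$. Rounding $d$ costs less than one, and the parity correction occurs only if there is no rounding.

For fixed $\ell\geq4$, parts (ii) and (iii) give $Q^\circ=(r+\sqrt\lambda)^2+O(1)$ at the equal partition, with rate $1-2\sqrt\lambda/r+O(r^{-2})$. Choosing $r=\sqrt N-O(1)$ or $r=2\sqrt\lambda/\varepsilon+O(1)$ attains the expressions in (iv). Part (ii) gives the matching bounds.
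\end{proof}

\begin{remark}[Upload cost]
Let $\ell=10$, $\rA\rB=900$ and $m=p$. The best value of \eqref{eq:aligned} is $1099$, reached for instance at $(90,10)$, where each server receives $mn/9$ symbols. At $(30,30)$ each server receives $mn/15$ symbols, but \eqref{eq:aligned} grows to $1239$. Our code has $Q^\circ=1095$ at $(30,30)$.
\end{remark}

\section{Concluding Remarks}

We determined the optimal recovery and interpolation thresholds of linear two-sided secure matrix multiplication with RS masks on common points. The aligned scheme and $\mathsf{GASP}_{\mathsf{big}}$ correspond to the two extreme numbers of chains, $c=\rB$ and $c=1$. The aligned scheme needs an unequal partition because it ties $c$ to $\rB$. Once the two are chosen separately, the most balanced partition is optimal. It remains to be seen how much non-monomial data encodings can save when they are combined with other masks.

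\appendices
\section{Converse of Theorem~\ref{th:main}}
\label{app:conv}

We use the notation of Section~\ref{sec:model} and put $\cS=\cI+\spn\{f_jg_{j'}/(uv)\}$. The chain decomposition below is a case of Kronecker's normal form of a matrix pencil \cite[Ch.~XII]{Gant}. We include its proof.

\begin{lemma}\label{lem:conv}
If \eqref{eq:dec} holds, there are a feasible pair $(c,d)$ of \eqref{opt} and a finite-dimensional space $\cV\subseteq\cR$ such that $\cS\subseteq\cV^2$ and
\begin{equation}\label{eq:sandwich}
Q(c,d)\leq\dim\cS\leq\dim\cV^2\leq Q(c,d)+\delta(c,d).
\end{equation}
\end{lemma}
\begin{proof}
If $|\Omega|\leq\ell$, then $\cI=\cR$ and \eqref{eq:dec} fails. Hence $\cP_\ell$ has dimension $\ell$ in $\cR$. Define
\[
\cI_j=\{z\in\cR: z\cP_{j+1}\subseteq\cI\},\qquad j\geq0 .
\]
Then $\cI_0=\cI$ and $\cI_{j+1}=\{z\in\cI_j:xz\in\cI_j\}$. Multiplication by $x$ thus gives injections
\begin{equation}\label{eq:inj}
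\cI_{j+1}/\cI_{j+2}\hookrightarrow\cI_j/\cI_{j+1}.
\end{equation}
Let $\cV=\cI_{\ell-1}$, $d=\dim\cV-\ell$ and $c=\dim(\cI_{\ell-1}/\cI_\ell)$. We have $\cU\subseteq\cV$, so $\cS\subseteq\cV^2$. By \eqref{eq:inj}, each of the $\ell-1$ quotients between $\cI$ and $\cV$ has dimension at least $c$. Hence $\dim\cI\geq d+\ell+c(\ell-1)$. Together with \eqref{eq:dec}, this gives the first inequality.

The spaces $\cI_j$ stabilize at a space $\cJ$ with $x\cJ\subseteq\cJ$. In $\F(x)$ this forces $\cJ=0$. In $\F^\Omega$ it makes $\cJ$ an ideal, since every element is a polynomial in $x$. Start at the last non-zero quotient $\cI_j/\cI_{j+1}$ with $j\geq\ell-1$, if there is one, and choose representatives of a basis. Multiply them by $x$, extend to a basis of the preceding quotient, and repeat until $j=\ell-1$. This yields
\[
\cV=\cJ\oplus\phi_1\cP_{k_1}\oplus\cdots\oplus\phi_c\cP_{k_c},\qquad k_i\geq1 .
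\]
Since $\cJ$ is an ideal,
\[
\dim\cV^2\leq\dim\cJ+\sum_{i\leq j}(k_i+k_j-1)\leq(c+1)(d+\ell)-\tbinom{c+1}2=Q(c,d)+\delta(c,d).
\]
This proves \eqref{eq:sandwich}. In particular $\delta(c,d)\geq0$, and so $c\geq1$.

It remains to bound $d$. By \eqref{eq:dec}, the images of $\spn\{f_j/u\}$ and $\spn\{g_j/v\}$ in $\cV/\cP_\ell$ have dimensions $\rA$ and $\rB$. Suppose they share two dimensions. Then there are independent $a_1,a_2$ in the first span and independent $b_1,b_2$ in the second with $b_i-a_i\in\cP_\ell$. But
\[
a_1b_2-a_2b_1=a_1(b_2-a_2)-a_2(b_1-a_1)\in\cI
\]
contradicts \eqref{eq:dec}. Hence $d\geq\rA+\rB-1$.
\end{proof}

If $\Omega$ decodes, Lemma~\ref{lem:conv} gives $|\Omega|\geq\dim\cS\geq Q^\star$. If a polynomial code has interpolation threshold $Q$, then $uv\cS\subseteq\cP_Q$, and so $Q\geq Q^\star$.

Suppose now that $Q=Q^\star$ and that every minimizer has slack zero. The pair in Lemma~\ref{lem:conv} is then a minimizer, and \eqref{eq:sandwich} gives $uv\cV^2=\cP_{Q^\star}$. Write $\cV=h\cV'$, where $h\in\F(x)$ and $\cV'$ is a space of polynomials without a common factor. Neither $\cV'^2$ nor $\cP_{Q^\star}$ has a common factor, so $uvh^2$ is constant and $\cV'^2=\cP_{Q^\star}$. Thus $Q^\star-1$ is twice the largest degree in $\cV'$, and $Q^\star$ is odd. This proves $Q\geq Q^\circ$ in all cases.

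\section{Achievability of Theorem~\ref{th:main}}
\label{app:ach}

Fix a minimizer $(c,d)$ of \eqref{opt}, with positive slack if possible, and write $Q=Q^\star$ and $\delta=\delta(c,d)$. We construct a polynomial code with interpolation threshold at most $Q^\circ$ whose coefficient products span at most $Q$ dimensions.

If $\ell=1$ or $c\geq\rB$, then $Q$ equals \eqref{eq:aligned}, and we use the code of \cite{KES}:
\[
f_j=x^{j-1},\quad g_j=x^{(j-1)(\rA+\ell)},\quad u=x^{\rA},\quad v=x^{\rA+(\rB-1)(\rA+\ell)} .
\]
If $c=1$, then $Q=2\rA\rB+2\ell-1$, and we use $\mathsf{GASP}_{\mathsf{big}}$ \cite{GASP}, i.e., $f_j=x^{j-1}$, $g_j=x^{(j-1)\rA}$ and $u=v=x^{\rA\rB}$. From now on,
\[
\ell\geq2,\qquad 2\leq c<\rB\leq\rA,\qquad s\triangleq c-1,\qquad M\triangleq d+\ell .
\]

\begin{lemma}\label{lem:min}
We have $d\leq\rA\rB$ and $s(\ell-1)<d-\delta$. If $c=2$, then $\delta\in\{0,1\}$ and $Q=3M-3-\delta$. If $c\geq3$, then $Q\geq4M-8$.
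\end{lemma}
\begin{proof}
The first claim follows from $Q\leq Q(1,\rA\rB)$. The pair $(c-1,d+\ell-2)$ has objective $Q-1$ and satisfies the first constraint. Its slack $\delta-d+s(\ell-1)$ is therefore negative.

Let $c=2$. Since $(\rA-2)(\rB-2)\geq1$, the slack constraint implies the other one. Hence $d=\lceil(\rA\rB+1)/2\rceil$ and $\rA\rB=2d-1-\delta$, which gives the claims.

Let $c\geq3$. If $d=\rA+\rB-1$, then $(\rA-3)(\rB-3)\geq1$ gives $\rA\rB\geq3d-5$. Otherwise $(c,d-1)$ has negative slack, so $\rA\rB>\sum_{h=0}^{c-1}(d-1-h)\geq3d-6$. In both cases $Q\geq3d-5+M+3(\ell-1)=4M-8$.
\end{proof}

\subsection{Choice of the Data Encoding}

We first let the chains start at independent variables $y_1,\ldots,y_s$. Over $\Fb$, put
\[
w_i=x^{\lfloor i/s\rfloor}\,y_{1+(i\bmod s)},\qquad \cW=\spn\{w_0,\ldots,w_{d-1}\},\qquad\cW'=\spn\{w_0,\ldots,w_{d-2}\}.
\]
The next proof selects pairwise coprime leading terms by a weight. \emph{Conca and Welker} \cite{CW} use this device for related systems of bilinear equations.

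\begin{lemma}\label{lem:data}
For general $a_1,\ldots,a_{\rA},b_1,\ldots,b_{\rB}\in\cW$, the products $a_jb_{j'}$ are linearly independent. If $\delta\geq1$, each of the following variants also holds.
\begin{enumerate}[label=(\alph*)]
\item They are independent for general $a_j\in\cW'$ and $b_{j'}\in\cW$.
\item For any fixed non-zero $\nu\in\cW^2$, they are independent modulo $\spn\{\nu\}$ for general $a_j,b_{j'}\in\cW$.
\end{enumerate}
\end{lemma}
\begin{proof}
We exclude relations $\sum\Gamma_{jj'}a_jb_{j'}=0$, or $\sum\Gamma_{jj'}a_jb_{j'}\in\spn\{\nu\}$ in (b), according to the rank $\rho$ of $\bm\Gamma$.

Let $\rho=1$. Since $\rB\leq\rA<d$, general $a_j$ are independent, and so are general $b_{j'}$. The left side is then a product of two non-zero polynomials and cannot vanish. In (b), the span of the $a_j$ would have to contain a divisor of $\nu$. There are finitely many divisors up to scalars, and a general proper subspace of $\cW$ contains none.

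Let $\rho\geq2$. The matrices of rank $\rho$, taken up to scalars, form a variety of dimension $\rho(\rA+\rB-\rho)-1$. It therefore suffices to show that, for each such $\bm\Gamma$, the tuples $(a,b)$ that satisfy the relation have codimension at least $\rho(\rA+\rB-\rho)$. After invertible linear changes among the $a_j$ and among the $b_{j'}$, the left side becomes
\begin{equation}\label{eq:rel}
\sum_{h=0}^{\rho-1}\Big(\sum_i\alpha_{h,i}w_i\Big)\Big(\sum_j\beta_{h,j}w_j\Big).
\end{equation}
If $w_iw_j=w_{i'}w_{j'}$, then $i'+j'=i+j$, and $i'$ is congruent to $i$ or $j$ modulo $s$. Hence $j'-i'\equiv\pm(j-i)\pmod{2s}$. A monomial thus has at most one representation $w_iw_j$ with $0\leq j-i\leq s$.

Give $\alpha_{h,i}$ the weight $(2i+h)^2$ and $\beta_{h,j}$ the weight $(2j-h)^2$, and add one to both if $h>s$. For $h\leq s$, the term $\alpha_{h,i}\beta_{h,j}$ has weight
\[
2(i+j)^2+2(j-i-h)^2,
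\]
and for $h>s$ its weight is larger than this. Put $\bar\rho=\min\{\rho,c\}$. For $0\leq h<\bar\rho$ and $0\leq i<d-h$, the coefficient of $w_iw_{i+h}$ in \eqref{eq:rel} is therefore a quadratic form whose unique lightest term is $\alpha_{h,i}\beta_{h,i+h}$. These terms are pairwise coprime. They are leading terms for a monomial order that compares degrees first and then prefers lower weight. A homogeneous ideal and its initial ideal have the same Hilbert function \cite[Ch.~15]{Eis}, and hence the same codimension. So \eqref{eq:rel} vanishes in codimension at least
\[
\gamma=\sum_{h<\bar\rho}(d-h)=\bar\rho d-\tbinom{\bar\rho}2 .
\]
For $2\leq\rho\leq c$, we have
\[
\gamma-\rho(\rA+\rB-\rho)=\rho(d-\rA-\rB+1)+\tbinom\rho2\geq1 .
\]
For $\rho>c$, we have $\gamma=\rA\rB+\delta\geq\rho(\rA+\rB-\rho)+\delta$. This proves the main claim, with one unit to spare if $\delta\geq1$.

Each variant loses at most one unit. In (a), setting all $\alpha_{h,d-1}=0$ removes only the leading term $\alpha_{0,d-1}\beta_{0,d-1}$. In (b), the zero set of \eqref{eq:rel} is cut out by one homogeneous equation from the cone on which \eqref{eq:rel} lies in $\spn\{\nu\}$.
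\end{proof}

\subsection{Two Chains}

Let $c=2$, and identify $\cW$ with $\cP_d$. Put $k_0=\lfloor M/2\rfloor$ and $k_1=\lceil M/2\rceil$. Lemma~\ref{lem:min} gives $d\geq\ell+\delta$, so $k_0\geq\ell$ and $k_1\geq\ell+\delta$. Over $\F$, define
\[
\cV=y_0\cP_{k_0}\oplus y_1\cP_{k_1},\qquad \hat u=y_1-x^{k_0-\ell}y_0,
\]
so that $\hat u\cP_\ell\subseteq\cV$. The substitution $\pi:(y_0,y_1)\mapsto(1,x^{k_0-\ell})$ annihilates $\hat u$ and maps $\cV$ onto $\cP_d$. Choose $a_j,b_{j'}\in\cP_d$ by Lemma~\ref{lem:data}, using a variant where indicated below. Their independence is certified by a minor of degree at most $\rA\rB<|\F|$ in each coefficient, so they can be taken over $\F$. Lift them through $\pi$ to $\hat a_j,\hat b_{j'}\in\cV$. Applying $\pi$ shows that the products $\hat a_j\hat b_{j'}$ are independent modulo $\hat u\cP_\ell\cV$, which has dimension $M+2(\ell-1)=Q-\rA\rB$.

We obtain $f_j$, $g_{j'}$ and $u=v$ from $\hat a_j$, $\hat b_{j'}$ and $\hat u$ by substituting $(y_0,y_1)\mapsto(1,x^e)$. The interpolation threshold is at most $2e+2k_1-1$. For $e=M-1$, the substitution is injective on
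\[
\cV^2=y_0^2\cP_{2k_0-1}\oplus y_0y_1\cP_{M-1}\oplus y_1^2\cP_{2k_1-1},
\]
and so \eqref{eq:dec} holds. There are three cases.
\begin{enumerate}[label=(\roman*)]
\item If $\delta=0$, take $e=M-1$. The bound is $3M-3=Q$ for even $M$. For odd $M$ it is $Q+1$, and then $Q$ is even.
\item If $\delta=1$ and $M$ is even, take $e=M-1$ and use variant (a). The $a_j\in\cP_{d-1}$ lift to $y_0\cP_{k_0}\oplus y_1\cP_{k_1-1}$, which still contains $\hat u\cP_\ell$. The bound on $\deg\tilde{\bm A}$ drops by one, which gives $3M-4=Q$.
\item If $\delta=1$ and $M$ is odd, take $e=M-2$, which gives $3M-4=Q$. The kernel of the substitution on $\cV^2$ is now spanned by $q=y_1^2-x^{M-2}y_0y_1$. Use variant (b) with $\nu=\pi(q)\neq0$. The products are then independent modulo $\hat u\cP_\ell\cV+\spn\{q\}$, so \eqref{eq:dec} holds again.
\end{enumerate}
In each case the interpolation threshold is at most $Q^\circ$.

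\subsection{Three or More Chains}

Let $c\geq3$. We work over $\Fb$ until the last step. Write $\cW=\bigoplus_{i=1}^sy_i\cP_{k_i}$, where $k_i\in\{\lfloor d/s\rfloor,\lceil d/s\rceil\}$, and relabel the variables so that $w_{d-1}=x^{k_s-1}y_s$. Put $k_0=\ell$ and $\cV=y_0\cP_\ell\oplus\cW$. Since $d>2s$, and by Lemma~\ref{lem:min},
\begin{equation}\label{eq:k}
2\leq k_i\leq\lceil d/s\rceil\quad(0\leq i\leq s),\qquad \textstyle\sum_{i=0}^sk_i=M .
\end{equation}
Give $x$ the weight $1$ and $y_i$ the weight $1-k_i$. The linear forms in $\bm y$ of weighted degree at most $e$ form the space $\cV_e=\bigoplus_iy_i\cP_{k_i+e}$. We have $\cV=\cV_0$, and $\cV^2$ consists of the quadratic forms in $\bm y$ of weighted degree at most $0$.

Let $\sigma_i=k_0+\cdots+k_{i-1}$, and let $\theta$ be the substitution $y_i\mapsto x^{\sigma_i}$, which places the chains side by side. For $e\geq0$, it maps $\cV_e$ onto $\cP_{M+e}$ with a kernel of dimension $se$. For $q\in\cV^2$, define the linear form
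\[
L_q=\sum_{i=0}^s\theta\big(\partial q/\partial y_i\big)\,y_i .
\]
We will perturb $\theta$ so that each additional degree of the encodings separates two more dimensions of $\cV^2$. Geometrically, we attach lines to a rational curve on a scroll and smooth the union. This idea comes from the maximal rank theorems of \emph{Hirschowitz} \cite{Hir} and \emph{Ballico and Ellia} \cite{BE}, but we do not use their results.

\begin{lemma}\label{lem:points}
Let $t\geq M-3$, and let $\cT_0\subseteq\cV^2\cap\ker\theta$ be a subspace of dimension at most $2t$. For general points $(\xi_j,\bm\eta_j)\in\Fb\times\Fb^{c}$, $j\in[t]$, no non-zero $q\in\cT_0$ satisfies
\begin{equation}\label{eq:teeth}
q(\xi_j,\bm\eta_j)=L_q(\xi_j,\bm\eta_j)=0\qquad\text{for all }j\in[t].
\end{equation}
\end{lemma}
\begin{proof}
We first show that $L_q\neq0$ for non-zero $q\in\cT_0$. The forms $y_0$ and $z_i=y_i-x^{k_{i-1}}y_{i-1}$, $i\in[s]$, are a basis of the linear forms over $\Fb[x]$, and $\theta(z_i)=0$. If $\theta(q)=0$ and $L_q=0$, then $q$ is an $\Fb[x]$-combination of the $z_iz_j$. The top-weight part of $z_iz_j$ has weight $2$ and is a power of $x$ times $y_{i-1}y_{j-1}$, so these parts cannot cancel. A non-zero combination thus has weighted degree at least $2$ and does not lie in $\cV^2$.

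We now distinguish two kinds of $q$.

\emph{(i) The polynomials $q$ and $L_q$ have no common factor that involves $\bm y$.} For general distinct $\xi_1,\ldots,\xi_t$ and $J\subseteq[t]$, the space
\[
\cT_0(J)=\{q\in\cT_0:q(\xi_j,\cdot)=0\text{ for all }j\in J\}
\]
has a dimension $\kappa(|J|)$ that depends only on $|J|$. We restrict to such $\xi_j$. The function $\kappa$ is convex, since $\cT_0(J\cup\{i,j\})$ is the intersection of the subspaces $\cT_0(J\cup\{i\})$ and $\cT_0(J\cup\{j\})$ of $\cT_0(J)$.

A non-zero $q\in\cT_0$ involves at least two monomials $y_iy_j$, because $\theta(q)=0$. The coefficient of $y_iy_j$ has degree at most $k_i+k_j-2$. By \eqref{eq:k} and $c\geq3$, we have $k_i+k_j\leq M-2$ for $i\neq j$, and therefore also $\min\{2k_i,2k_j\}\leq M-2$. So some non-zero coefficient of $q$ has degree at most $M-4<t$, and $\kappa(t)=0$. With $\kappa(0)\leq2t$, convexity gives $\kappa(j)\leq2(t-j)$.

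Fix $J$. Consider the tuples that consist of $t$ points and a form $q$ of this kind, up to scalars, such that \eqref{eq:teeth} holds and $J=\{j:q(\xi_j,\cdot)=0\}$. The points indexed by $J$, together with $q$, vary in dimension at most $|J|(c+1)+\kappa(|J|)-1$. For fixed $q$, every irreducible hypersurface in $\{q=L_q=0\}$ has the form $x=\xi$ with $q(\xi,\cdot)=0$. Each remaining point therefore varies in dimension at most $c-1$. The total dimension is at most
\[
|J|(c+1)+2(t-|J|)-1+(t-|J|)(c-1)=t(c+1)-1 .
\]
Hence general points occur in no such tuple.

\emph{(ii) They have a common factor that involves $\bm y$.} Then $q=\mu\mu'$ with $\mu,\mu'$ linear in $\bm y$. We may assume $\theta(\mu)=0$, so that $L_q=\theta(\mu')\mu$. Let $e$ be the weighted degree of $\mu$. Then $e\geq1$, since $\theta$ is injective on $\cV$. Also $\mu'\in\cV_{-e}$, so $e\leq\lceil d/s\rceil-1\leq\lfloor d/s\rfloor$ by \eqref{eq:k}, and
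\[
\dim\cV_{-e}=d-se+(\ell-e)_+ .
\]
By \eqref{eq:teeth}, each $j$ satisfies
\begin{equation}\label{eq:alt}
\mu(\xi_j,\bm\eta_j)=0\qquad\text{or}\qquad\mu'(\xi_j,\bm\eta_j)=\theta(\mu')(\xi_j)=0 .
\end{equation}
No non-zero member of a fixed $D$-dimensional space of polynomials vanishes at $D$ general points. We apply this to the finitely many spaces $\cV_e\cap\ker\theta$ and $\cV_{-e}$, and to all subsets of our points. The first alternative in \eqref{eq:alt} holds for at most $se-1$ indices.

If $e\geq2$, the second alternative holds for at most $d-se+\ell-3$ indices. If $e=1$, then $\cV_{-1}$ has dimension $M-c$ and contains every $y_i$. The two conditions at one general point are then independent and leave a space of dimension $M-c-2$. The other points are general with respect to this space, so the second alternative holds for at most $M-c-2$ indices in total. In both cases \eqref{eq:alt} holds for at most $M-4<t$ indices, a contradiction.
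\end{proof}

\begin{lemma}\label{lem:close}
Let $t\geq M-3$, and let $\cT\subseteq\cV^2$ be a subspace with $\dim(\cT\cap\ker\theta)\leq2t$. There are $\phi_i\in\Fb[x]$ with $\deg\phi_i\leq t+\sigma_i$ such that the substitution $y_i\mapsto\phi_i$ is injective on $\cT$.
\end{lemma}
\begin{proof}
Take points with distinct $\xi_j$ from Lemma~\ref{lem:points} for $\cT_0=\cT\cap\ker\theta$. Let $\chi=\prod_j(x-\xi_j)$, and let $\bm\psi\in(\cP_t)^c$ satisfy $\bm\psi(\xi_j)=\bm\eta_j$. For $\phi_i=\chi x^{\sigma_i}+\epsilon\psi_i$ we have
\[
q(x,\bm\phi)=\chi^2\theta(q)+\epsilon\chi L_q(x,\bm\psi)+\epsilon^2q(x,\bm\psi).
\]
Let $\Lambda_\epsilon(q)$ list this polynomial, its values at the $\xi_j$ divided by $\epsilon^2$, and its first derivatives at the $\xi_j$ divided by $\epsilon$. The linear map $\Lambda_\epsilon$ depends polynomially on $\epsilon$, and
\[
\Lambda_0(q)=\Big(\chi^2\theta(q),\ \big(q(\xi_j,\bm\eta_j)\big)_j,\ \big(\chi'(\xi_j)L_q(\xi_j,\bm\eta_j)\big)_j\Big).
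\]
By Lemma~\ref{lem:points}, $\Lambda_0$ is injective on $\cT$. Hence so is $\Lambda_\epsilon$ for some $\epsilon\neq0$. For $\epsilon\neq0$, it has the same kernel as the substitution.
\end{proof}

We now build the code. Let $\tau=1$ if $Q$ is even and $\delta\geq1$, and let $\tau=0$ otherwise. Then $Q^\circ=2\lfloor Q/2\rfloor+1-\tau$. Take general $a_j,b_{j'}$ as in Lemma~\ref{lem:data}, using variant (a) if $\tau=1$, and put
\[
\cT=y_0\cP_\ell\cV\oplus\spn\{a_jb_{j'}\}.
\]
The sum is direct because the products do not involve $y_0$. Its dimension is $M+c(\ell-1)+\rA\rB=Q$.

We claim that $\theta(\cT)=\cP_{2M-1-\tau}$. The inclusion $\subseteq$ is clear. Surjectivity is an open condition, so it suffices to check it for one choice of the $a_j,b_{j'}$. The first summand maps onto $\cP_{M+\ell-1}$. Choose
\[
\theta(a_j)=x^{M-\tau-j},\qquad\theta(b_{j'})=x^{\max\{\ell,\,M-1-\rA(j'-1)\}} .
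\]
Since $d\leq\rA\rB$, the products include $x^{2M-2-\tau-i}$ for $0\leq i<d$. These cover all remaining exponents, which proves the claim.

Put $t=\lfloor Q/2\rfloor-M+1$. Then $\dim(\cT\cap\ker\theta)=Q-2M+1+\tau\leq2t$, and $t\geq M-3$ by Lemma~\ref{lem:min}. Take $\bm\phi$ from Lemma~\ref{lem:close} and set
\[
f_j=a_j(x,\bm\phi),\qquad g_{j'}=b_{j'}(x,\bm\phi),\qquad u=v=\phi_0 .
\]
Injectivity on $\cT$ gives $u\neq0$ and \eqref{eq:dec}. Moreover, $\deg\tilde{\bm A}\leq M+t-1-\tau$ and $\deg\tilde{\bm B}\leq M+t-1$. The interpolation threshold is therefore at most $2(M+t)-1-\tau=Q^\circ$.

It remains to pass from $\Fb$ to $\F$. Regard the coefficients of the $a_j$, $b_{j'}$ and $\phi_i$ as variables, within the spaces and degree bounds used above. Substitute $\bm\phi$ into the monomial basis of $y_0\cP_\ell\cV$ and into the products $a_jb_{j'}$. We have shown that some $Q\times Q$ minor of the coefficient matrix of these $Q$ polynomials is not identically zero. This minor is defined over the prime field. It has degree at most $2Q$ in each variable and total degree at most $4Q$. Hence it is non-zero at some point over $\F$ whenever $|\F|>2Q$. This completes the proof of Theorem~\ref{th:main}(ii).

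\subsection{Recovery Threshold $Q^\star$}

In each of the codes above, the products of the coefficient polynomials span a space $uv\cS$ of dimension at most $Q$. By Lemma~\ref{lem:conv}, the dimension is exactly $Q$. Let $N\geq Q$. For every $Q$-subset of $[N]$, the determinant of a basis of this space evaluated at the corresponding $x_i$ is a non-zero polynomial in these $x_i$. Over a sufficiently large field, we can choose distinct $x_1,\ldots,x_N$ that avoid the roots of $uv$ and make all these determinants non-zero. Any $Q$ answers then determine $\tilde{\bm A}(x)\tilde{\bm B}(x)$, and hence $\bm A\bm B$. This completes the proof of Theorem~\ref{th:main}(i).

\end{document}
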